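# Sharp Error Rates for Multigrid Operator Networks on the Two-Dimensional Periodic Poisson Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Operator networks built on finite element spaces promise errors that decrease under mesh refinement. However, the guarantee available for structure-preserving operator networks concerns a fully connected processor and does not cover their multigrid processor. We determine the best accuracy of the multigrid processor, with its single scalar feature per node, for the Poisson equation on the two-dimensional torus with uniform right-triangle meshes. The error is the worst-case $L^2$ error relative to the norm of the source, and the internal perceptrons may have any widths and weights. Let $h$ and $H$ be the finest and coarsest mesh sizes, and let $M$ be the number of message-passing layers per level. Up to constants, the optimal error is $h^2+H^2e^{-\Theta(M)}$. Without biases, no depth improves on the coarse-mesh error $H^2$. Adding one learnable vector to the input improves the optimum to $h^2+H^2e^{-\Theta(M^2)}$. Hence, on $J$ levels, finite element accuracy takes $\Theta(J)$ layers per level in the published architecture and $\Theta(\sqrt J)$ after this modification.

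## 1 Introduction

Operator learning seeks fast approximations to the solution operators of partial differential equations. Bouziani and Boullé (2024) introduced *structure-preserving operator networks* (SPONs), which place a learned processor between a finite element encoder and decoder. Their Theorem 1 shows that a large enough fully connected processor attains the finite element error. For large meshes they propose SPON-MG, whose processor is a single V-cycle. It has one scalar per node, weight-shared message passing on each level, fixed transfer operators, and a dense coarse model. Their Appendix E.2 suggests adding levels as the mesh is refined, so that the coarse model need not grow.

The approximation theorem does not apply to this processor, and neither does classical multigrid theory. A classical V-cycle stores both an iterate and a right-hand side, and it applies the stiffness matrix. SPON-MG stores one number per node, and its layers see only the mesh graph. It is therefore unclear whether the fine levels improve the accuracy at all.

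We answer this question for the periodic version of their Poisson benchmark. The answer depends on the passes of the cycle in which nodes can be told apart.

**Main contributions.** Our results concern piecewise linear elements on uniform meshes of the two-dimensional torus, perceptrons of unrestricted size, and the worst-case relative error (3).

1. We prove that the optimal error of SPON-MG is $h^2+H^2e^{-\Theta(M)}$, uniformly in the number of levels. The lower bound holds for every differentiable coarse model. The upper bound is attained within the published architecture, including its weight sharing between the two passes.
2. We prove that a network whose coarse model returns a constant vector for the zero source has error at least $cH^2$ at every depth. This covers all networks without biases.
3. We show that adding a learnable vector to the input gives the superexponential rate $h^2+H^2e^{-\Theta(M^2)}$, again with a matching lower bound.

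## 2 Background and Related Work

**Multigrid networks.** Heiß et al. (2023) emulate a sequence of classical V-cycles by convolutional networks with $O(\log(1/h)\log(1/\epsilon))$ weights, also for variable coefficients. He et al. (2024) parametrize operators by multigrid, and Dörich et al. (2026) emulate Richardson and conjugate gradient iterations. In the other direction, Fanaskov (2024) observes that a fixed local network cannot approximate the inverse stiffness matrix uniformly in $h$. For one classical V-cycle, the bounds of Lottes (2022) for optimized polynomial smoothers are algebraic in the number of smoothing steps. We know of no earlier matching bounds for a single cycle of scalar message-passing layers.

**Expressivity of graph networks.** Node identifiers are known to increase the power of message passing (Loukas, 2020), and we use this idea in Lemma 1. Najafgholizadeh and Afsharchi (2026) prove error floors for spectral filters on periodic lattices. Our $H^2$ floor is a multilevel statement of a similar kind, which allows an arbitrary coarse matrix.

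**Localization.** Wavelet and operator-adapted bases give errors that decay exponentially in the interaction radius (Beylkin et al., 1991; Målqvist and Peterseim, 2014). Hauck and Peterseim (2023) conjectured the rate $\exp(-c\ell^{d/(d-1)})$ for patches of $\ell$ element layers. Hauck et al. (2026) prove it for interior patches and discuss related proofs by Mohr and Jin. Our exponent $M^2$ comes from the same count of harmonic functions. Those methods solve fine-scale problems on each patch, whereas we have only $M$ nearest-neighbor updates of one scalar per pass. Our lower bound shows that the published SPON-MG cannot reach this rate.

**Fast summation.** The exponential construction is a multilevel kernel splitting in the spirit of Brandt and Lubrecht (1990). The superexponential construction implements the fast multipole method (Greengard and Rokhlin, 1987), with Fourier-accelerated translations (Greengard and Rokhlin, 1988) and a lower order on the leaves (Sauter, 2000). The multipole method has inspired architectures before (Fan et al., 2019; Li et al., 2020). Our main lower bound borrows the alias cancellation of quadrature mirror filters (Esteban and Galand, 1977).

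## 3 Method

Let $\Omega=\mathbb R^2/\mathbb Z^2$, and let $\mathcal Gf$ be the mean-zero solution of $-\Delta u=f-\int_\Omega f$. We write $\|\cdot\|$ for the $L^2(\Omega)$ norm and the induced operator norms. The letters $c,C$ denote positive absolute constants, which may change from line to line.

### 3.1 The multigrid processor

**Meshes.** Let $h<H\le1/4$ be powers of two, with $H=2^Jh$, and put $h_\ell=2^\ell h$. The mesh of level $\ell$ has nodes $\Lambda_\ell=h_\ell\mathbb Z^2/\mathbb Z^2$, and its squares are cut along the direction $(1,1)$. We identify continuous piecewise linear functions with their nodal values and write $\mathcal U_h$ for the finest space. The latent graph is the graph of the mass matrix, with neighborhoods
$$\mathcal N(x)=x+h_\ell\{0,\pm(1,0),\pm(0,1),\pm(1,1)\}.$$

On each level, $A$ sums over the six proper neighbors and $\rho=(2I+A)/8$. The prolongation $P$ is the embedding into the next finer space. The restriction is $R=R_0\rho^\kappa$, where $R_0$ samples at the coarser nodes and $\kappa\in\{0,1\}$ is fixed. This covers both nodal interpolation ($\kappa=0$) and full weighting $R=P^\top/4$ ($\kappa=1$).

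**Message passing.** A layer maps a nodal vector $v$ to
$$x\longmapsto v(x)+\frac1M\,\phi_v\Big(v(x),\ \frac17\sum_{y\in\mathcal N(x)}\phi_e\big(v(x),v(y)-v(x)\big)\Big).\tag{1}$$
Here $\phi_e,\phi_v$ are multilayer perceptrons (MLPs) with four linear layers, swish activations, and arbitrary widths. Each block $\varphi_\ell$ is a composition of $M$ layers on level $\ell$, with separate parameters.

**The cycle.** The network $\mathcal S:\mathcal U_h\to\mathcal U_h$ returns $\mathcal S(f)=y_0$, where
$$\begin{aligned}z_0&=\varphi_0(f+b),& z_\ell&=\varphi_\ell(Rz_{\ell-1})&&(0<\ell<J),\\ y_J&=\psi(Rz_{J-1}),& y_\ell&=\varphi_\ell(\beta z_\ell+\gamma Py_{\ell+1})&&(0\le\ell<J).\end{aligned}\tag{2}$$
The coarse model is $\psi=W_2\circ\varphi_J\circ\varphi_J\circ W_1$. The square matrices $W_1,W_2$, the scalars $\beta,\gamma$, and the vector $b\in\mathcal U_h$ are learnable.

### 3.2 Three classes of networks

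We consider nested classes $\mathcal C_0\subset\mathcal C_1\subset\mathcal C_2$.

- In $\mathcal C_0$, we have $b=0$, and $y_J$ is a constant vector when $f=0$. The second condition is automatic if the MLPs have no biases.
- In $\mathcal C_1$, we have $b=0$. This is SPON-MG.
- In $\mathcal C_2$, the vector $b$ is arbitrary. It acts as a positional encoding.

As in finite element estimates, we measure the error relative to the source:
$$\operatorname{err}(\mathcal S)=\sup_{f\in\mathcal U_h,\ 0<\|f\|\le1}\frac{\|\mathcal S(f)-\mathcal Gf\|}{\|f\|},\qquad E_i=\inf_{\mathcal S\in\mathcal C_i}\operatorname{err}(\mathcal S).\tag{3}$$

### 3.3 Approximation error

**Theorem 1 (Optimal error).** *In the setting of Sections 3.1 and 3.2, there are absolute constants $c,C>0$ such that, for all $h$, $H$, $\kappa$, and $M\ge1$,*
$$cH^2\le E_0\le CH^2,\tag{i}$$
$$c\big(h^2+H^2e^{-CM}\big)\le E_1\le C\big(h^2+H^2e^{-cM}\big),\tag{ii}$$
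$$c\big(h^2+H^2e^{-CM^2}\big)\le E_2\le C\big(h^2+H^2e^{-cM^2}\big).\tag{iii}$$
*The lower bounds remain valid if $\phi_e$, $\phi_v$, and $\psi$ are arbitrary differentiable maps and the two passes have independent parameters.*

Since $H^2=4^Jh^2$, the theorem determines the depth needed for finite element accuracy.

**Corollary 2 (Depth).** *Fix a sufficiently large constant $K$, and let $J\to\infty$. No $M$ gives $E_0\le Kh^2$. The least $M$ with $E_1\le Kh^2$ is $\Theta(J)$, and the least $M$ with $E_2\le Kh^2$ is $\Theta(\sqrt J)$.*

In particular, if $H$ and $M$ are fixed and levels are added, the error (3) does not tend to zero in any of the three classes. This is consistent with the Poisson experiments of Bouziani and Boullé (2024), which keep $H=4h$.

**Origin of the three rates.** The latent graph is the triangular lattice, which has symmetries that the Laplacian lacks. In $\mathcal C_0$, only a term of rank at most $H^{-2}$ in the linear response can break them. In $\mathcal C_1$, the coarse model can add a label to each node, after which shared layers act as arbitrary node-dependent stencils. These labels reach only the upward pass. The linearized downward pass remains a cascade of polynomials in $A$, whose aliasing cannot fall below $e^{-CM}$. In $\mathcal C_2$ both passes have labels, and a patch of $M^2$ nodes can carry order $M^2$ multipole moments.

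**Other error measures.** Since $\|\mathcal Gf\|\le\|f\|$, the lower bounds also hold for the worst case of the training loss $\|\mathcal S(f)-\mathcal Gf\|/\|\mathcal Gf\|$. They are proved for $\varepsilon=\|\mathcal S'(0)-\mathcal G\|$, so they also control the absolute error $\delta$ on the unit ball when $\mathcal S'$ is $L$-Lipschitz there. Indeed, Taylor's formula gives $\varepsilon\le2\delta/t+Lt$ for $0<t\le1$, and hence $\delta\ge c\min(\varepsilon,\varepsilon^2/L)$.

The proof of Theorem 1 is given in the appendices. Appendix A reduces it to a linear problem, Appendix B proves the lower bounds, and Appendix C proves the upper bounds.

## 4 Conclusions

For the two-dimensional periodic Poisson problem, SPON-MG reaches finite element accuracy in one cycle precisely when its depth per level grows at least in proportion to the number of levels. To do so, its coarse model must supply positional information to the finer levels. Supplying that information at the input reduces the required depth to its square root, with no additional feature channel.

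**Limitations.** The rates are sharp up to the constants in the exponents, which we do not optimize. We do not treat boundaries, unstructured meshes, or several features per node. The lower bounds are worst-case statements. They do not cover average errors, or absolute errors without control of $\mathcal S'$. The upper bounds assume exact arithmetic, and the widths and weights of the MLPs may grow with the mesh. They make no claim about parameter counts or training.

# Appendix

## A Linear cycles

### A.1 Reduction to a linear problem

A *stencil* is a real matrix $B$ with $B_{xy}=0$ unless $y\in\mathcal N(x)$. It is *isotropic* if $B=\alpha I+\alpha'A$. A *linear cycle* is a map $Tf=y_0$ given by
$$z_0=D_0f,\quad z_\ell=D_\ell Rz_{\ell-1},\quad y_J=WRz_{J-1},\quad y_\ell=U_\ell(\beta z_\ell+\gamma Py_{\ell+1}),$$
where $W$ is any matrix and each $D_\ell$ and $U_\ell$ is a product of $M$ stencils. Every linear cycle has *type 2*. It has *type 1* if the factors of all $D_\ell$ are isotropic, and *type 0* if those of all $U_\ell$ are isotropic as well. The norm $\|T-\mathcal G\|$ is taken over $\mathcal U_h$.

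**Lemma 1.**

*(a) If $\mathcal S\in\mathcal C_i$, then $T=\mathcal S'(0)$ is a linear cycle of type $i$, and $\|T-\mathcal G\|\le\operatorname{err}(\mathcal S)$. This also holds for the more general networks in the last sentence of Theorem 1.*

*(b) If $T$ has type $i$, with $\gamma=1$ and $W$ singular, then $E_i\le\|T-\mathcal G\|$.*

*Proof.* (a) The Jacobian of a layer is a stencil, and it is isotropic at a constant vector. Layers, $R$, and $P$ map constant vectors to constant vectors. The chain rule therefore gives the type. If $\operatorname{err}(\mathcal S)$ is finite, then $\mathcal S(0)=0$, and the inequality follows from $Tf=\lim_{t\to0}\mathcal S(tf)/t$.

(b) Let $K\ge1$ bound all entries of all intermediate vectors of $T$ for $\|f\|\le1$. We build a network whose states are those of $T$ plus offsets independent of $f$.

*Offsets.* The final output has offset zero. We are free to choose $b$, the offset of $y_J$, and the output offsets of all other layer applications on levels $\ell<J$. The remaining offsets follow linearly from (2). We choose the free offsets as follows.

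- For type 0, the downward offsets, including $b$, are zero, and the others are nonzero constant vectors.
- For type 1, the downward offsets are zero, and the others are generic.
- For type 2, all are generic.

The rows of $R$ are distinct and nonzero, and so are those of $P$. Hence, outside finitely many hyperplanes of choices, each nonconstant input offset has distinct entries, and the input offsets of the two applications of a layer share no entry. Scale all offsets so that unequal entries differ by more than $4K$.

*Layers.* With $\phi_v(s,m)=Mm$ and $\phi_e(s,t-s)=F(s,t)$, the layer (1) becomes
$$v(x)+\frac17\sum_{y\in\mathcal N(x)}F(v(x),v(y)).$$
Suppose that it must map $\lambda+u$ to $\lambda'+Bu$. If $\lambda$ has distinct entries, prescribe
$$F(s,t)=7B_{xy}(t-\lambda_y)+\lambda'_x-s$$
on the square of half-side $2K$ about $(\lambda_x,\lambda_y)$, for each $y\in\mathcal N(x)$. Otherwise $\lambda,\lambda'$ are constant and $B=\alpha I+\alpha'A$. On the square about $(\lambda,\lambda)$ we then prescribe
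$$F(s,t)=7\alpha'(t-\lambda)+(\alpha-\alpha')(s-\lambda)+\lambda'-s.$$
The squares for both applications of the layer are disjoint, so one smooth $F$ meets all the prescriptions.

*Coarse model.* We need $\psi(z)=Wz+\lambda$ for a given vector $\lambda$. Choose $W_1$ with range $\mathbf1^\perp$ and kernel contained in $\ker W$. Let $\varphi_J\circ\varphi_J$ add the vector $\mathbf1$, and define $W_2$ by $W_2W_1=W$ and $W_2\mathbf1=\lambda$. The resulting network equals $T$ on the unit ball.

*MLPs.* Since $\operatorname{swish}(t)-\operatorname{swish}(-t)=t$, MLPs represent affine maps exactly and contain all one-hidden-layer networks. For a smooth nonpolynomial activation, the latter form a linear space that is dense in $C^1$ on compact sets (Pinkus, 1999, Theorem 4.1). By density, evaluation at the finitely many centers of the squares is surjective on this space. Correcting with a fixed right inverse, we can approximate $F$ in $C^1$ while matching its values at the centers.

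The resulting networks have exactly the prescribed states at $f=0$. They therefore lie in $\mathcal C_i$ and satisfy $\mathcal S(0)=0$. Their derivatives converge to $T$ uniformly on the unit ball, and the mean value inequality concludes the proof. ∎

### A.2 Finite element facts

Let $\phi_x\in\mathcal U_h$ be the hat function at $x$. For $\xi\in\mathbb C^2$, integration over the plane gives
$$\int\phi_0(x)e^{i\xi\cdot x}\,dx=h^2s(h\xi),\qquad s(\theta)=\operatorname{sinc}\tfrac{\theta_1}2\,\operatorname{sinc}\tfrac{\theta_2}2\,\operatorname{sinc}\tfrac{\theta_1+\theta_2}2,\tag{4}$$
where $\operatorname{sinc}t=(\sin t)/t$. For $\xi\in2\pi\mathbb Z^2$, let $e_\xi\in\mathcal U_h$ interpolate $e^{i\xi\cdot x}$. Its spectrum lies in $\xi+(2\pi/h)\mathbb Z^2$, and its Fourier coefficient at $\xi$ is $s(h\xi)$. Moreover, $\|e_\xi\|\le1$ and $\|e_\xi-e^{i\xi\cdot x}\|\le Ch^2|\xi|^2$.

Define $\Pi g=h^{-2}\sum_x(\int g\phi_x)\phi_x$. On $\mathcal U_h$ this is the matrix $I/2+A/12$, whose spectrum lies in $[1/4,1]$. Thus $\|\Pi\|\le1$, and $\frac h2\|f\|_{\ell^2}\le\|f\|\le h\|f\|_{\ell^2}$ for $f\in\mathcal U_h$. The operator $\Pi$ is local, self-adjoint, and reproduces affine functions. The Bramble–Hilbert lemma gives
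$$\|\mathcal G(I-\Pi)\|=\|(I-\Pi)\mathcal G\|\le Ch^2.\tag{5}$$

## B Approximation theory proof: lower bounds

By Lemma 1(a), it suffices to bound $\varepsilon=\|T-\mathcal G\|$ from below for a linear cycle $T$. We allow complex inputs, which does not change this norm.

If $f$ has nodal values $(-1)^{x_1/h}$, then on each triangle $\mathcal Gf$ is a cubic in $x_1$ with third derivative $\pm2/h$. By scaling, its distance from $\mathcal U_h$ is at least $ch^2$. Hence, for every type,
$$\varepsilon\ge ch^2.\tag{6}$$

### B.1 A symmetry of the latent graph

*Proof of the lower bound in (i).* By (6), we may assume that $H\ge16h$. The involution $(x_1,x_2)\mapsto(x_1,x_1-x_2)$ preserves area and every mesh. Therefore $Qf(x)=f(x_1,x_1-x_2)$ is unitary and commutes with $A$, $R$, and $P$.

Setting $W=0$ changes $T$ by an operator of rank at most $H^{-2}$. For type 0, the resulting cycle commutes with $Q$. Hence $T-QTQ$ has rank at most $2H^{-2}$.

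There are more than $2H^{-2}$ frequencies $\xi=2\pi n$ with $1\le n_1\le n_2\le2/H$. The corresponding functions $e_\xi$ have disjoint spectra, and $s(h\xi)\ge1/2$. At these frequencies, the symbol of $\mathcal G-Q\mathcal GQ$ is
$$\frac1{|\xi|^2}-\frac1{(\xi_1+\xi_2)^2+\xi_2^2}\ge\frac1{3|\xi|^2}\ge cH^2.$$
Choose $f\ne0$ in the span of these $e_\xi$ with $(T-QTQ)f=0$. Then
$$cH^2\|f\|\le\|(\mathcal G-Q\mathcal GQ)f\|\le2\varepsilon\|f\|.\qquad∎$$

### B.2 Sources that the coarse levels cannot see

Let $j\in\{1,\dots,J\}$ be the largest index with $r:=(M+2)h_j\le1/16$. If there is none, then $h\ge c/M$, and (6) implies both remaining lower bounds. Otherwise,
$$r\ge cH,\qquad h_j\ge cH/M.$$

Write $Xf=Rz_{j-1}$ for the input to level $j$, and $\mathbb D_t$ for the disc of radius $t$ about the origin. Each pass through the levels $\ell<j$ enlarges nodal supports by at most $(M+1)(h_j-h)$ in the maximum norm. Suppose that $f$ has nodal support in $[-r,r]^2$. Then $Xf$ is supported in $[-2r,2r]^2$. If $Xf=0$, then $Tf$ is supported in $[-3r,3r]^2\subset\mathbb D_{5r}$, and so
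$$\|\mathcal Gf\|_{L^2(\Omega\setminus\mathbb D_{5r})}\le\varepsilon\|f\|.\tag{7}$$

**Lemma 2.** *If $g\in L^2$ is supported in $\mathbb D_{5r}$ and $v$ is harmonic on $\mathbb R^2$, then*
$$\Big|\int gv\Big|\le\frac Cr\,\|\mathcal Gg\|_{L^2(\Omega\setminus\mathbb D_{5r})}\sup_{\mathbb D_{7r}}|v|.$$

*Proof.* Let $0\le\chi\le1$ be a standard cutoff that equals one on $\mathbb D_{5r}$ and is supported in $\mathbb D_{6r}$. Then
$$\int gv=-\int(\mathcal Gg)\,\Delta(\chi v)+\int g\int\chi v.$$
The function $\Delta(\chi v)$ vanishes on $\mathbb D_{5r}$. By the interior gradient estimate, its norm is at most $Cr^{-1}\sup_{\mathbb D_{7r}}|v|$. Since $\int\chi\le36\pi r^2<1/2$, the choice $v=1$ bounds $|\int g|$. Substituting that bound gives the general case. ∎

*Proof of the lower bound in (iii).* The square $[-2r,2r]^2$ contains $n\le(4M+9)^2$ nodes of $\Lambda_j$. Hence there is a nonzero polynomial $v$ in $x_1+ix_2$, of degree at most $n$, such that $g=\bar v\,\mathbf1_{\mathbb D_{r/2}}$ satisfies $X\Pi g=0$. By (5), (6), and (7),
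$$\|\mathcal Gg\|_{L^2(\Omega\setminus\mathbb D_{5r})}\le(\varepsilon+Ch^2)\|g\|\le C\varepsilon\|g\|.$$
Orthogonality of the monomials on $\mathbb D_{r/2}$ gives $\sup_{\mathbb D_{7r}}|v|\le C15^nr^{-1}\|g\|$. As $\int gv=\|g\|^2$, Lemma 2 yields $\varepsilon\ge cr^215^{-n}\ge cH^2e^{-CM^2}$. Combine this with (6). ∎

### B.3 Aliasing in the downward pass

Now let $T$ have type 1. For a finitely supported function $w$ on $h\mathbb Z^2$, put $\hat w(\xi)=\sum_xw(x)e^{i\xi\cdot x}$. On level $\ell$, the matrix $A$ has symbol $a(h_\ell\xi)$, where
$$a(\theta)=2\cos\theta_1+2\cos\theta_2+2\cos(\theta_1+\theta_2).$$
Convolution with a mask supported on a sublattice commutes with sampling on that sublattice. Hence $Xf$ is a fixed scalar multiple, possibly zero, of $(\tau*f)|_{\Lambda_j}$. Here $\hat\tau$ is a product of factors $a(h_\ell\xi)-\lambda$ with varying constants $\lambda$, and there are at most $M+1$ factors for each $\ell<j$. The mask $\tau$ has radius at most $(M+1)h_j$. Put $\tau^*=\max_{\mathbb R^2}|\hat\tau|>0$.

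The next lemma shows that such a filter cannot suppress all aliases of harmonic waves. Its exponent is proportional to $M$, although there may be $(M+1)j$ factors.

**Lemma 3.** *There are $\omega\in(2\pi/h_j)\mathbb Z^2$ with $h_j\omega_1/2\pi$ odd, and $\zeta=(t,it)/h_j$ with $t\in\mathbb C$ and $|t|=1$, such that*
$$|\hat\tau(\omega+\zeta)|\ge e^{-CM}\tau^*.$$

*Proof.* Choose $\omega$ with the stated parity within distance $8/h_j$ of a maximum point of $|\hat\tau|$. Set $p(\eta)=\hat\tau(\omega+\eta/h_j)/\tau^*$ for $\eta\in\mathbb C^2$. Then $|p(\eta^*)|=1$ at some point with $|\eta^*|\le8$. The maximum principle for trigonometric polynomials, applied in each variable, gives
$$\log|p(\eta)|\le(M+1)(|\operatorname{Im}\eta_1|+|\operatorname{Im}\eta_2|).\tag{8}$$
Up to a constant, $p$ is a product of functions $g(\eta)=a(\theta+\delta\eta)-\lambda$ with $\theta\in\mathbb R^2$ and $0<\delta\le1/2$.

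*Step 1: each factor is controlled by its restriction to a complex line.* We claim that
$$\sup_{|\eta|\le18}|g(\eta)|\le C\sup_{|t|\le1/2}|g(t,it)|.\tag{9}$$
By Taylor's formula, the left side is at most $C(|g(0)|+\delta|\nabla a(\theta)|+\delta^2)$. At $t=0$, the first derivative of $g(t,it)$ has modulus $\delta|\nabla a(\theta)|$. The second derivative has imaginary part $-4\delta^2\cos(\theta_1+\theta_2)$. By Cauchy's estimates, it suffices to show that
$$|\nabla a(\theta)|+|\cos(\theta_1+\theta_2)|\ge c.$$
If both terms vanished, we would have $\sin\theta_1=\sin\theta_2=-\sin(\theta_1+\theta_2)=\pm1$. This forces $\cos(\theta_1+\theta_2)=-1$, a contradiction. Periodicity and compactness prove (9).

*Step 2: an additive inequality.* Let $[u]_\alpha$ be the mean of $u$ over the sphere $|\eta|=\alpha$ in $\mathbb C^2$. Let $[u]_\circ$ be its mean over the circle $\{(t,it):|t|=1\}$. We claim that $u=\log|g|$ satisfies
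$$[u]_{16}-[u]_\circ\le C\big([u]_{18}-[u]_{16}\big).\tag{10}$$
The function $u$ is subharmonic on $\mathbb R^4$, so
$$[u]_{18}-[u]_{16}=\frac1{2\pi^2}\int_{16}^{18}\alpha^{-3}\,(\Delta u)(\{|\eta|<\alpha\})\,d\alpha\ge0.\tag{11}$$
If $g$ has no zero in $|\eta|\le16$, then $u$ is pluriharmonic there. Both means on the left of (10) equal $u(0)$, and the claim holds.

Suppose instead that $g(\eta_0)=0$ with $|\eta_0|\le16$. Average Jensen's formula over the complex lines through $\eta_0$. This shows that the spherical means of $u$ about $\eta_0$, at radii $1$ and $1/2$, differ by at least $\log2$. By the analogue of (11), the measure $\Delta u$ gives mass at least $c$ to the unit ball about $\eta_0$ (Lelong's inequality). Hence (11) is at least $c$.

Now let $u^*=\sup_{|\eta|\le18}u$. The function $u(t,it)-u^*$ is subharmonic and nonpositive on the unit disc. By (9), it is at least $-C$ at some point with $|t|\le1/2$. The Poisson kernel at that point is at least $1/3$, so $[u]_\circ\ge u^*-3C$. The left side of (10) is therefore bounded by a constant, which proves (10).

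*Step 3: summation over the factors.* Both sides of (10) are linear in $u$ and vanish on constants. Thus (10) holds for $u=\log|p|$. By (8), $u\le C_1M$ on $|\eta|\le18$. The Poisson inequality for $u-C_1M$ on the ball of radius $16$, evaluated at $\eta^*$, gives
$$-C_1M\le c\big([u]_{16}-C_1M\big).$$
Hence $[u]_{16}\ge-CM$, and (10) yields $[u]_\circ\ge-CM$. Some point of the circle therefore satisfies $|p|\ge e^{-CM}$. ∎

*Proof of the lower bound in (ii).* Take $\omega$ and $\zeta$ from Lemma 3. Let $\nu(x)=4^{-j}e^{-i\zeta\cdot x}$ on $h\mathbb Z^2\cap[0,h_j)^2$, and let $\nu=0$ elsewhere. With $\mathsf e(x)=e^{i\omega\cdot x}$, define the nodal vector
$$f=\nu*(\mathsf e\tau)-\bar{\mathsf e}\,(\nu*\tau).$$
It is supported in $[-r,r]^2$, and
$$\tau*f=(1-\bar{\mathsf e})\,\big(\tau*\nu*(\mathsf e\tau)\big).$$
Since $\mathsf e=1$ on $\Lambda_j$, we have $Xf=0$, so (7) applies.

We have $\hat\nu(\zeta)=1$. Also $\hat\nu(\zeta-\omega)=0$, because $h_j\omega_1/2\pi$ is odd and $j\ge1$. Therefore $\hat f(\zeta)=\hat\tau(\omega+\zeta)$. Parseval's identity gives
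$$\|f\|\le2h\tau^*\|\nu\|_{\ell^2}\le Ch^2h_j^{-1}\tau^*.$$

The function $v(x)=e^{i\zeta\cdot x}$ is harmonic and bounded by $e^{7(M+2)}$ on $\mathbb D_{7r}$. By (4), $\int fv=h^2s(h\zeta)\hat f(\zeta)$. Moreover $|s(h\zeta)|\ge c$, because both components of $h\zeta$ have modulus at most $1/2$. Lemmas 2 and 3 now give
$$ch^2e^{-CM}\tau^*\le\Big|\int fv\Big|\le C\,\frac{\varepsilon h^2\tau^*}{rh_j}\,e^{7(M+2)}.$$
Thus $\varepsilon\ge crh_je^{-CM}$. Since $rh_j\ge cH^2/M$, enlarging $C$ gives $\varepsilon\ge cH^2e^{-CM}$. Combine this with (6). ∎

## C Approximation theory proof: upper bounds

By Lemma 1(b), it suffices to construct linear cycles with $\gamma=1$ and singular $W$. Products of fewer than $M$ stencils are padded with identities.

### C.1 Coarse-mesh accuracy

*Proof of the upper bound in (i).* Take $\beta=0$, $U_\ell=I$, and $D_\ell=\rho^{1-\kappa}$. Write $f=\Pi f'$, where $f'\in\mathcal U_h$ and $\|f'\|\le4\|f\|$. The coarse model receives $4^{-J}(P^\top)^Jf$. The entry belonging to a coarse hat function $\Phi$ is
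$$H^{-2}h^2\sum_xf(x)\Phi(x)=H^{-2}\int f'\Phi.$$
Let $W$ return the mean-zero coarse Galerkin approximation of $\mathcal Gf'$. This matrix is singular. The standard $L^2$ Galerkin estimate and (5) give $\|T-\mathcal G\|\le CH^2$. ∎

This also proves the upper bounds in (ii) and (iii) when $M$ or $1/h$ is bounded by an absolute constant. We may therefore assume that both are large.

### C.2 Computing with one scalar per node

From now on, $\beta=\gamma=1$. We use the fact that every real or complex $n\times n$ matrix is a product of $O(n)$ tridiagonal matrices over the same field. Indeed, take a singular value decomposition. Each unitary factor is reduced to diagonal form by $O(n)$ rounds of disjoint Givens rotations of adjacent rows (Sameh and Kuck, 1978). A rectangle of nodes contains a Hamiltonian path. Hence arbitrary linear maps on disjoint rectangles with boundedly many nodes cost $O(1)$ stencils in total.

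**Cells and registers.** The algorithms below store a bounded number of arrays at any time. Fix an absolute bound $w$ for this number, and fix $k$ with $2^k\ge4w$. Put $d_\ell=h_{\ell+k}$. The *cells* of level $\ell$ are the squares $x+[0,d_\ell)^2$ with $x\in\Lambda_{\ell+k}$. The first $w$ nodes in the bottom row of a cell are its *registers*. A complex number occupies two registers.

We may assume that $d_J\le1/32$. Otherwise, perform the construction with coarse size $2^{-k-5}$. That level has boundedly many nodes, so its coarse matrix is a product of $O(1)$ stencils. Use this product as its upward block, use the identity as its downward block, and let all coarser levels return zero.

A *step* replaces the registers of each cell by linear functions of the registers of that cell and its eight neighbors. A step costs $O(1)$ stencils. To see this, accumulate the new values in $w$ spare nodes, running through the four partitions of the cell grid into $2\times2$ blocks. Then copy them to the registers.

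**Lemma 4.** *Each of the following operations costs $O(q)$ steps and $O(1)$ registers.*

*(a) Applying arbitrary matrices along disjoint row or column segments of at most $2q$ cells.*

*(b) Applying, on disjoint $q\times q$ blocks of cells, two-level Toeplitz matrices, or Toeplitz or Hankel matrices of order $q^2$ in row-major ordering.*

*(c) Convolution of radius $q$ on the cell grid.*

*Proof.* Part (a) is the tridiagonal factorization above.

For (b), a Toeplitz matrix is the sum of a circulant and a skew-circulant, and the latter is diagonally similar to a circulant. For two-level matrices, apply this in each direction. It thus suffices to implement Fourier transforms and their inverses. The two-dimensional transform consists of row and column transforms. For length $q^2$, use the Cooley–Tukey identity
$$e^{2\pi i(qn_1+n_2)(m_1+qm_2)/q^2}=e^{2\pi in_1m_1/q}\,e^{2\pi in_2m_1/q^2}\,e^{2\pi in_2m_2/q}.$$
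It factors the transform into column transforms, a diagonal matrix, and row transforms. The output is stored in transposed order. This is harmless, because we only multiply by a diagonal matrix and invert. A Hankel matrix is a Toeplitz matrix composed with a reversal, which reverses the rows and the columns.

For (c), round $q$ up to a power of two. If $q$ is at least the side of the cell grid, the convolution is a single two-level circulant. Otherwise, the output on each block is a sum of at most nine two-level Toeplitz matrices applied to nearby blocks. The data of these blocks can be shifted into place in $q$ steps. ∎

**Transfers between levels.** In each cell of level $\ell+1$, choose $w$ nodes of $\Lambda_{\ell+1}$, called *ports*. Their level-$\ell$ neighborhoods must be disjoint, lie in the cell, and contain no register of level $\ell$. Nodes spaced $4h_\ell$ apart, at a quarter of the height of the cell, will do.

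To send numbers to the coarser level, write them at the ports and put zeros on the rest of these neighborhoods. The restriction delivers them multiplied by $4^{-\kappa}$.

To send numbers to the finer level, output $\Theta$ times these numbers at the ports and zero elsewhere. Then $z_\ell+Py_{\ell+1}$ agrees with $z_\ell$ on the registers. Its port values, divided by $\Theta$, equal the intended numbers up to $z_\ell/\Theta$. As $\Theta\to\infty$, the cycle converges to the one with exact transfers, and its matrix $W$ has zero rows.

Since $E_i$ is an infimum, we may treat transfers as exact. Registers keep their contents between the two passes.

### C.3 The exponential rate

*Proof of the upper bound in (ii).* For each integer $m\ge4$, we construct a type 1 cycle of depth $O(m)$ and error $O(h^2+H^2e^{-cm})$. The symbol of $\rho$ is
$$\rho(\theta)=\cos\tfrac{\theta_1}2\cos\tfrac{\theta_2}2\cos\tfrac{\theta_1+\theta_2}2.$$

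**The algorithm.** Take $D_\ell=\rho^{m-\kappa}$. For $\ell<J$, let $x_\ell=z_\ell|_{\Lambda_{\ell+k}}$, which is the content of the first registers. The coarse matrix can compute $x_J=(R_0\rho^m)^kRz_{J-1}$. On the cell grids, the upward pass computes
$$u_J=K_Jx_J,\qquad u_\ell=K_\ell x_\ell+\rho^{m-1}Pu_{\ell+1},$$
and returns $P^ku_0$. Each $K_\ell$ is a convolution, of radius $O(m)$ if $\ell<J$. By Lemma 4, the depth is $O(m)$.

Identify nodal vectors on $\Lambda_i$ with their trigonometric interpolants, whose frequencies lie in $\Xi_i=2\pi\mathbb Z^2\cap[-\pi/h_i,\pi/h_i)^2$. We mark these interpolants with a tilde. Then $\tilde u_0=\sum_\ell T_\ell\tilde f$, where
$$T_\ell e^{i\xi\cdot x}=\hat K_\ell(\xi)\,\tau_\ell(\xi)\sum_{\xi'\in\Xi_k,\ \xi'\equiv\xi}\sigma_\ell(\xi')e^{i\xi'\cdot x}\qquad(\xi\in\Xi_0).$$
The congruence is modulo $(2\pi/d_\ell)\mathbb Z^2$, and
$$\tau_\ell(\xi)=\rho(h_\ell\xi)^{m-\kappa}\prod_{i<\ell}\rho(h_i\xi)^m\quad(\ell<J),\qquad\tau_J(\xi)=\prod_{i<J+k}\rho(h_i\xi)^m,\qquad\sigma_\ell(\xi)=\prod_{i<\ell}\rho(d_i\xi)^m.$$
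Thus $T_\ell$ is an orthogonal sum of blocks of rank at most one, one for each congruence class.

**Aliasing.** Represent a class by $\xi\in\Xi_{\ell+k}$, and put $\theta=d_\ell\xi$. Let $\vec\tau$ and $\vec\sigma$ list the values of $\tau_\ell$ and $\sigma_\ell$ at the *other* members of the class in $\Xi_0$ and $\Xi_k$, respectively. We claim that, for an absolute constant $c_1>0$,
$$\|\vec\tau\|_{\ell^2}+\|\vec\sigma\|_{\ell^2}\le\begin{cases}Ce^{-c_1m},&\ell<J,\\ C|\theta|^2e^{-c_1m},&\ell=J.\end{cases}\tag{12}$$

For a power of two $N\ge2$ and $|t|\le\pi/2$,
$$\big(\cos t\cos2t\cdots\cos(Nt/2)\big)^2=\Big(\frac{\sin Nt}{N\sin t}\Big)^2\le\frac1{1+N^2t^2/4}.$$
For $|Nt|\le\pi$, this follows from the last cosine. Otherwise it follows from $|\sin t|\ge2|t|/\pi$. Applying it in both coordinates shows that $V(\xi')=\prod_{i=i_0}^{i_1}\rho(h_i\xi')$ satisfies
$$|V(\xi')|^2\le(1+|h_{i_1}\xi'|^2/4)^{-1}\qquad(\xi'\in\Xi_{i_0}).$$

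Each entry of $\vec\tau$ or $\vec\sigma$ is at most $|V(\xi')|^{m-1}$ in modulus, for such a product with $h_{i_1}\ge2^{-k}d_\ell$. Here $\xi'=\xi+2\pi n/d_\ell$ with $n\ne0$, so $|d_\ell\xi'|\ge\pi|n|$. The first case of (12) follows from
$$\sum_{n\ne0}(1+c|n|^2)^{-(m-2)}\le Ce^{-2c_1m}.$$
For $\ell=J$, the entries equal $V(\xi')^m$ with $i_1=J+k-1$. By the sine formula, $V$ vanishes at $2\pi n/d_J$, and its Lipschitz constant is at most $Cd_J$. Two of the $m$ factors may therefore be bounded by $C|\theta|$. This proves (12).

**Choice of the kernels.** Put $\nu_\ell(\theta)=(\tau_\ell\sigma_\ell)(\theta/d_\ell)$. We have $\rho(\theta)=1+O(|\theta|^2)$ for complex $\theta$, and the arguments in the products decrease geometrically. Hence there is an absolute $\delta\in(0,1)$ such that
$$|\nu_\ell(\theta)|\ge e^{-c_1m/2}\qquad(\theta\in\mathbb C^2,\ |\theta_1|,|\theta_2|\le2\delta).\tag{13}$$

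Let $\chi:\mathbb R^2\to[0,1]$ be smooth and even, equal to one on $[-\delta/2,\delta/2]^2$, and supported in $[-\delta,\delta]^2$. We also require $|\partial_i^n\chi|\le(Cm)^n$ for $n\le m$. This is Ehrenpreis's cutoff, obtained by convolving an indicator function with $m$ bumps of width proportional to $1/m$. Define periodic symbols on $[-\pi,\pi)^2$ by
$$g_\ell(\theta)=\frac{\chi(\theta)-\chi(2\theta)}{|\theta|^2\nu_\ell(\theta)}\quad(\ell<J),\qquad g_J(\theta)=\frac{\chi(\theta)}{|\theta|^2\nu_J(\theta)},$$
with value zero at the origin and wherever the numerator vanishes.

First take $\hat K_\ell(\xi)=d_\ell^2g_\ell(d_\ell\xi)$. Summed over $\ell$, the $(\xi,\xi)$ entries of the blocks telescope to the multiplier $\chi(d_0\xi)/|\xi|^2$ for $\xi\ne0$. By (12) and (13), the rest of each block has norm at most $Cd_\ell^2e^{-c_1m/2}$.

Next, truncate the kernels for $\ell<J$. On the support of the numerator, $|\theta|\ge\delta/4$. Within a fixed complex distance of this support, $1/((\theta_1^2+\theta_2^2)\nu_\ell)$ is therefore holomorphic and bounded by $C^m$. Cauchy's estimates and Leibniz's rule give $|\partial_i^mg_\ell|\le(Cm)^m$. The $n$-th Fourier coefficient of $g_\ell$ is thus at most $(Cm/|n|_\infty)^m$.

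For a large constant $C'$, discarding the coefficients with $|n|_\infty>C'm$ changes $g_\ell$ by at most $e^{-m}$. By (12), it changes $T_\ell$ by at most $Cd_\ell^2e^{-m}$. The kernels are real, because the symbols are real and even.

Let $u^*$ be the result of applying the multiplier $\chi(d_0\xi)$ to $\mathcal G\tilde f$. Since $\sum_\ell d_\ell^2\le CH^2$ and $\|\tilde f\|\le2\|f\|$, we have
$$\|\tilde u_0-u^*\|\le CH^2e^{-cm}\|f\|,\qquad\|u^*-\mathcal G\tilde f\|\le Ch^2\|f\|.$$

**Return to finite elements.** The output is $\mathcal I\tilde u_0$, where $\mathcal I$ is piecewise linear interpolation on $\Lambda_k$. This operator has norm at most one on trigonometric polynomials with frequencies in $\Xi_k$. Also,
$$\|\mathcal Iu^*-u^*\|\le Ch^2|u^*|_{H^2}\le Ch^2\|f\|.$$
Finally, the functions $e_\xi-e^{i\xi\cdot x}$ with $\xi\in\Xi_0$ have disjoint spectra, contained in $\{|\xi'|\ge|\xi|\}$. Their norms are at most $Ch^2|\xi|^2$, so $\|\mathcal G(f-\tilde f)\|\le Ch^2\|f\|$. The triangle inequality, with $m=\lfloor cM\rfloor$, completes the proof. ∎

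### C.4 The superexponential rate

*Proof of the upper bound in (iii).* Let $q\ge4$ be a power of two with $qd_0\le1/32$. We construct a cycle of depth at most $C_2q$ and error
$$O\big(h^2+q^22^{-q^2}H^2\big).\tag{14}$$
To deduce (iii), take the largest such $q$ with $C_2q\le M$. Then either $q\ge cM$, or $q\ge c/h$ and (14) is $O(h^2)$.

**Boxes.** Put $p=q^2$ and $r_\ell=qd_\ell$. Let $L\le J$ be the largest index with $r_L\le1/32$. The *boxes* of level $\ell\le L$ are the dyadic squares of side $r_\ell$, each made of $q\times q$ cells. The boxes of level zero are *leaves*.

Two boxes of level $\ell$ are *near* if their centers are within $16r_\ell$ in the maximum norm. Near boxes have near parents. A pair is *admissible* if it is not near, and either $\ell=L$ or its parents are near. The admissible pairs and the near pairs of leaves partition $\Omega\times\Omega$. If $L<J$, then $r_L=1/32$, and level $L$ has no admissible pair.

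**The approximate kernel.** Identify the plane with $\mathbb C$. The kernel $G(x-y)$ of $\mathcal G$ satisfies $\Delta G=1$ away from the origin, and $|\nabla G(x)|\le C/\operatorname{dist}(x,0)$. If $o$ is at distance $t$ from the origin, then
$$G(o+z)=\operatorname{Re}\Phi(z)+|z|^2/4\qquad(|z|<t),$$
where $\Phi$ is holomorphic and $|\Phi'|\le C/t$ on $|z|\le t/2$. By Cauchy's estimates, the Taylor polynomial of $G$ of degree less than $n$, for $n\ge3$, has a harmonic remainder bounded by
$$C(2|z|/t)^n\qquad(|z|\le t/4).\tag{15}$$

Consider an admissible pair of level $\ell$, with centers $o,o'$ at distance $t\ge16r_\ell$. Let $G_p(x,y)$ be the Taylor polynomial of $G$ at $o-o'$ of degree less than $p$, evaluated at $(x-o)-(y-o')$. Let $\pi_x$ denote Taylor truncation in $x$ to degree less than $q$, about the center of the leaf containing $x$. Define $\pi_y$ likewise. Set $\tilde G=\pi_x\pi_yG_p$ on admissible pairs, and $\tilde G=G$ on near pairs of leaves.

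On an admissible pair,
$$G-\tilde G=(G-\pi_xG)+\pi_x(G-\pi_yG)+\pi_x\pi_y(G-G_p).$$
Surround each leaf by the concentric disc of radius $r_0$. On a product of two such discs, the three differences in parentheses are harmonic in each variable. By (15), the first two are at most $C(4r_0/t)^q$, and the third is at most $C(8r_\ell/t)^p$.

A leaf lies within $r_0/\sqrt2$ of its center. Hence a harmonic function bounded by one on the disc has all its Taylor truncations bounded by $C$ on the leaf. It follows that
$$|G-\tilde G|\le C2^{-q}(r_0/t)^3+C2^{-p}(r_\ell/t)^3.$$
Here $t$ is comparable to $\operatorname{dist}(x,y)$, which is at least $r_\ell$. By Schur's test, the operator $\tilde{\mathcal G}$ with kernel $\tilde G$ satisfies
$$\|\mathcal G-\tilde{\mathcal G}\|\le C2^{-q}r_0^2+C2^{-p}\sum_{\ell\le L}r_\ell^2,$$
which is bounded by (14).

Let $\Pi_1$ be the orthogonal projection onto functions that are affine on each cell of level zero. It also satisfies (5). Therefore $T=\Pi\,\Pi_1\tilde{\mathcal G}\,\Pi_1$ has error (14). It remains to evaluate $T$ in $O(q)$ steps per level.

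**Expansions.** Let $\mathcal H$ be the translation-invariant space of polynomials
$$\operatorname{Re}\sum_{n<p}\lambda_n\frac{(x-o)^n}{n!}+\lambda_*|x-o|^2.$$
The kernel $G_p$ belongs to $\mathcal H$ in each variable. Put $g=\Pi_1f$. A box $B$ with center $o$ stores the functional $v\mapsto\int_Bg\,\pi_yv$ on $\mathcal H$ through its moments
$$\mu_n=\int_Bg\,\pi_y\frac{(y-o)^n}{n!}\quad(n<p),\qquad\mu_*=\int_Bg\,|y-o|^2.$$
The $p$ numbers $\mu_n$, and likewise the $\lambda_n$, occupy the $q^2$ cells of the box in row-major order. The starred numbers are stored in the first cell. In all translations they interact only with the indices $0$ and $1$, at a cost of $O(1)$ steps.

**Downward pass.**

1. The nodal values in a cell contribute to twelve coefficients of $g$, three on each of four cells. Compute these contributions within each cell, and add them in one step.
2. On a leaf, $\mu_n=0$ for $n\ge q$. Each row of cells computes its contributions to the other moments, and these are summed along columns. This uses Lemma 4(a).
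3. Moving the center from $o$ to $o'$ maps $\mu_n$ to $\sum_{i\le n}\mu_i(o-o')^{n-i}/(n-i)!$, which is a Toeplitz map. Apply it in each child, and add the four arrays. Use row and column operations to place each entry in its cell of the parent. Send the result to the next level, keeping the moments of the children in registers.

**Upward pass.**

4. An admissible pair contributes $\lambda_n=\sum_{i<p-n}\Phi^{(n+i)}(0)(-1)^i\mu_i$, together with the terms coming from $|z|^2/4$. This is a Hankel map composed with a diagonal one. For $\ell<L$, each box has $O(1)$ admissible partners, all within $O(q)$ cells. Their arrays are shifted into place and processed one at a time. If $L=J$, the matrix $W$ handles level $L$.
5. Each box receives the polynomial of its parent, by reversing the data movement in item 3. It recenters this polynomial by a Toeplitz map and adds it to its own.
6. Each leaf discards $\lambda_n$ for $n\ge q$, which applies $\pi_x$. It copies the remaining coefficients to all its rows, and each row computes the cellwise affine projection.
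7. For each of the $O(1)$ near leaves, the map between cellwise affine coefficients is a $3\times3$ array of two-level Toeplitz matrices, because $G$ is a convolution kernel. Add these contributions. Finally, each cell collects twelve coefficients from four cells and forms the nodal values given by $\Pi$.

By Lemma 4, each item costs $O(q)$ steps and a number of registers independent of $q$ and $k$. The cycle therefore has depth $O(q)$. This proves (14) and completes the proof of Theorem 1. ∎
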